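# Listing frequent patterns in dense graphs with polynomial delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent subgraph mining asks for all connected graphs that occur in many members of a database. Its known efficiency guarantees rest on small vertex separators or on an easy matching problem. They therefore miss dense data such as ancestor orders and cographs, where matching a single pattern is NP-complete. We show that the frequent connected induced subgraphs of labelled, possibly directed graphs of rank-width at most $r$ can be listed with delay $N^{O(r)}$, where $N$ is the size of the database. This covers every class of bounded clique-width, and gives polynomial delay for embedded unordered trees. The order of the exponent is optimal under the Exponential Time Hypothesis. Unless FPT = W[1], no vertex-minor-closed class of unbounded rank-width admits even an output-polynomial algorithm.

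## 1 Introduction

In *frequent pattern mining* [1], one is given a database of objects, called transactions, and lists the patterns that occur in at least $\tau$ of them. When the transactions are graphs, the resulting patterns serve as features for classification [7] and as the hypotheses examined in significant subgraph mining [22].

The output can be exponentially large, so efficiency is measured against it. An algorithm is *output-polynomial* if its total time is polynomial in the sizes of the input and the output. It runs in *incremental polynomial time* if the wait for the next pattern is polynomial in the input and the output so far. It has *polynomial delay* if that wait is polynomial in the input alone.

The main obstacle is deciding whether a candidate occurs in a transaction. Polynomial delay is known for classes where this is easy, such as forests and certain classes beyond them [23]. Horváth and Ramon [13] showed that hard matching need not prevent efficient mining, by achieving incremental polynomial time for transactions of bounded tree-width. Horváth, Otaki and Ramon [12] did the same for induced subgraphs.

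Bounded tree-width forces the data to be sparse, and many simply structured data are dense. A well-studied example is the mining of *embedded unordered trees* [24], where a pattern must match the ancestor relation of a transaction. This relation can have quadratically many pairs, and matching is NP-complete [16]. Matching induced subgraphs of cographs is also NP-complete [6]. The standard measures of tree-likeness for such data are clique-width and rank-width, which are bounded on the same classes of graphs [19]. To our knowledge, no output-polynomial mining algorithm was known for bounded rank-width, and no polynomial-delay algorithm was known for embedded unordered trees.

*This article shows that bounded rank-width suffices for mining frequent induced patterns with polynomial delay.*

After fixing the setting (Section 2), we present an algorithm with delay $N^{O(r)}$ at rank-width $r$ (Section 3). We then apply it to trees, orders and graphs, and prove three lower bounds. They concern the exponent, the class of transactions, and the restriction to induced patterns (Section 4).

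## 2 Frequent pattern mining and the matching problem

### 2.1 Frequent pattern mining

Fix a power of two $q$. A *graph* has arbitrarily labelled vertices and a label $a(u,v)\in\mathbb F_q$ on each ordered pair of distinct vertices, where $0$ means that there is no arc. This includes directed and undirected graphs with any fixed number of edge labels.

Following Kanté and Rao [14], we store both directions in one matrix. Let $\mathbb F=\mathbb F_{q^2}$ and $\bar x=x^q$, and let $\{\omega,\bar\omega\}$ be a basis of $\mathbb F$ over $\mathbb F_q$. Put
$$G(u,v)=a(u,v)\,\omega+a(v,u)\,\bar\omega,\qquad G(u,u)=0 .$$
Then $G$ equals its conjugate transpose $G^*$. For an undirected graph and $q=2$, it is the adjacency matrix. We write $G[A,B]$ for a submatrix and $G[A]$ for an induced subgraph. Vertices $u,v$ are *neighbours* if $G(u,v)\ne0$, and connectivity refers to this relation.

An *embedding* of $H$ in $G$ is an injective map $\varphi$ that preserves vertex labels and satisfies $G(\varphi u,\varphi v)=H(u,v)$ for all $u,v$. If one exists, $H$ *occurs* in $G$. A *pattern* is a nonempty connected graph, taken up to isomorphism.

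The input is a database $G_1,\dots,G_m$ of total size $N$. A pattern $P$ is *frequent* if its occurrence set $\{i:P\text{ occurs in }G_i\}$ has at least $\tau\ge1$ elements. Our algorithm also works if this test is replaced by any monotone test on the occurrence set that rejects $\emptyset$, with one evaluation counted as one step. An example is a separate threshold for each stratum of the database.

Delay is measured on a random access machine. It includes the time before the first output and after the last.

### 2.2 Frequent pattern mining in dense graphs

A *decomposition* of $G$ is a rooted binary tree whose leaves are the vertices of $G$. Let $A_t$ be the set of leaves below node $t$. The *width* of the decomposition is the largest rank of a matrix $G[A_t,V(G)\setminus A_t]$, and the *rank-width* of $G$ is the smallest width of a decomposition. Deleting vertices does not increase rank-width. Adding one vertex increases it by at most one.

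The algorithm uses two published results.

* **Decomposition.** Given an oracle for a symmetric submodular integer-valued function on $n$ elements that vanishes on $\emptyset$, a decomposition of width at most $r$ can be found in time $n^{O(r)}$ if one exists [20]. The rank of a cut is such a function [14].
* **Canonisation.** Vertex-coloured undirected graphs of rank-width at most $r$ have a canonical form computable in time $O(n^{3r+7}\log n)$ [11]. Lemma 2 in the Appendix transfers this to our graphs.

### 2.3 The matching problem in pattern mining

Dynamic programming over a decomposition must decide, at each node, which vertices of the pattern go to which child. There can be exponentially many choices, even for $r=1$.

A mining algorithm meets a pattern only after its subpatterns, and Horváth and Ramon [13] exploit this by reusing information stored for them. Polynomial delay requires that we consult only polynomially many of these subpatterns. Density adds a second difficulty, because the possible divisions of a pattern are no longer described by the components left after deleting a small separator.

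Bojańczyk et al. [4] and Oum and Sokołowski [21] showed that the low-rank cuts of a graph fall into polynomially many families, each obtained by distributing some vertex sets freely between the two sides. We need a description of these families by $O(r)$ vertices that remains valid when one of the free sets is deleted. The number of successful divisions of a pattern can then be recovered from counts stored for its subpatterns.

## 3 Listing with polynomial delay: RankMiner

Fix $r\ge1$ and let all transactions have rank-width at most $r$. We first describe the enumeration and then the computation on which it relies. Proofs not given here are in the Appendix.

### 3.1 The algorithm: RankMiner

A *fragment* is a graph with at most $c=3r+1$ components. Each fragment has a *record*, defined in Section 3.2, which is kept in a dictionary. The record of a pattern determines its occurrence set.

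**Algorithm 1: RankMiner**

```
 1  find a decomposition of width at most r of each transaction
 2  compute the record of the empty graph
 3  for each vertex label in the database: test(one vertex with that label)
 4  while the first-in first-out queue is not empty:
 5      remove its first pattern P and print P
 6      for each extension P' of P: test(P')

 7  function test(P):
 8      if P has been accepted: return
 9      if some nonempty connected P - v has not been accepted: return
10      for each essential set Y of P, in order of size:
11          compute and store the record of P[Y]
12      if P is frequent: accept P and append it to the queue
```

**Candidates:** A new vertex can be attached to a dense pattern in exponentially many ways, but few of them are needed. An *extension* of $P$ is a connected graph obtained by adding a vertex $u$, with a label from the database, as follows. Choose $A\subseteq V(P)$ with $|A|\le2r+1$. The row of $u$ is arbitrary on $A$. On $V(P)\setminus A$, it is a linear combination of the rows of $P[A,V(P)\setminus A]$. There are $N^{O(r)}$ extensions.

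**Proposition 1.** *Every pattern of rank-width at most $r$ with at least two vertices is an extension of one of its connected induced subgraphs.*

**New records:** A nonempty set $Y\subseteq V(P)$ is *essential* if $P[Y]$ is a fragment and $P-v$ is disconnected for every $v\notin Y$. Any other nonempty induced fragment lies in a connected $P-v$, so its record is already stored.

**Proposition 2.** *A pattern with $n$ vertices has at most $(n^3+1)^{c-1}$ essential sets, and they can be listed in time $n^{O(r)}$.*

### 3.2 RankMiner core: computing a record

**States:** Fix a transaction $G$ and its decomposition. Two vertices of $A_t$ are *equivalent at $t$* if their rows in $G[A_t,V(G)\setminus A_t]$ agree. A union of equivalence classes is *saturated at $t$*. There are at most $2^{|\mathbb F|^r}$ saturated sets at each node.

A *state* $\sigma=(t,H,\pi,T)$ consists of a node $t$, a graph $H$, a map $\pi:S\to V(G)\setminus A_t$ on a set $S\subseteq V(H)$ of *pins*, and a set $T$ saturated at $t$. Put $X=V(H)\setminus S$. A *solution* is an embedding $\varphi$ of $H[X]$ in $G[T]$ such that
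$$G(\varphi x,\pi s)=H(x,s)\qquad(x\in X,\ s\in S).$$
A component of $H$ is *loose* if it contains no pin. Set $f(\sigma)=1$ if $\sigma$ has a solution and at most one loose component, and $f(\sigma)=0$ otherwise. Thus a pattern $P$ occurs in $G$ exactly when $f(\mathrm{root},P,\emptyset,V(G))=1$.

A state is *small* if it has at most $r$ pins and at most one loose component. The graph of a small state is a fragment.

**Proposition 3.** *Given a state $\sigma=(t,H,\pi,T)$, one can in polynomial time either conclude that $f(\sigma)=0$, or find a small state with the same value of $f$, at the same node, on an induced subgraph of $H$.*

**Splits:** A *split* is an ordered partition $(X_1,X_2)$ of $X$, with empty parts allowed. A *pivot* is a pair of disjoint sets $R_1,R_2\subseteq X$ with $|R_1|=|R_2|\le r$ and $H[R_1,R_2]$ invertible. It defines the matrix
$$M=H[X,R_2]\;H[R_1,R_2]^{-1}\,H[R_1,X].\tag{1}$$
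The empty pivot is allowed and gives $M=0$. A split *fits* the pivot if $R_1\subseteq X_1$, $R_2\subseteq X_2$ and $H[X_1,X_2]=M[X_1,X_2]$.

Let $t$ have children $t_1,t_2$. A *guess* for $\sigma$ consists of a pivot, maps $\rho_h:R_h\to A_{t_h}$, and sets $T_h\subseteq T\cap A_{t_h}$ saturated at $t_h$, for $h=1,2$, such that
$$G[T_1,T_2]=G[T_1,\rho_2]\;H[R_1,R_2]^{-1}\,G[\rho_1,T_2].\tag{2}$$
Here $G[T_1,\rho_2]$ has entries $G(a,\rho_2x)$ for $a\in T_1$ and $x\in R_2$, and $G[\rho_1,T_2]$ is defined likewise. A guess and a fitting split give two states
$$\sigma_1(X_1)=(t_1,H[S\cup R_2\cup X_1],\pi\cup\rho_2,T_1),\qquad \sigma_2(X_2)=(t_2,H[S\cup R_1\cup X_2],\pi\cup\rho_1,T_2).$$

**Proposition 4.** *For a small state $\sigma$ at an internal node, $f(\sigma)=1$ if and only if some guess and some split fitting its pivot satisfy $f(\sigma_1(X_1))=f(\sigma_2(X_2))=1$.*

**Frames:** There are few guesses, but many fitting splits. To organise them, fix a pivot and let $\Delta$ be the digraph on $X$ with an arc $u\to v$ whenever $u\ne v$ and $H(u,v)\ne M(u,v)$. This is a variant of the blocking digraph used in [21]. A split with $R_1\subseteq X_1$ and $R_2\subseteq X_2$ fits exactly when no arc leaves $X_1$.

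Write $\mathrm{Out}(Y)$ for the vertices reachable from $Y$ in $\Delta$, and $\mathrm{In}(Y)$ for those that reach $Y$. Both sets include $Y$. A *frame* is a pair $U,W\subseteq X$ with $|U|\le4r$ and $|W|\le2r$ such that the first of the sets
$$F_1=\mathrm{Out}(R_1\cup U),\qquad F_2=\mathrm{In}(R_2\cup W)\setminus F_1$$
is disjoint from $R_2$. Its *cells* are the weakly connected components of $\Delta-(F_1\cup F_2)$. The *splits of the frame* are those with $F_1\subseteq X_1$ and $F_2\subseteq X_2$ that put each cell wholly on one side.

**Proposition 5.** *Fix a pivot.*

1. *A split fits the pivot if and only if it is a split of some frame.*
2. *Let $K$ be a cell of a frame $(U,W)$. In $H-K$, with the same pivot, $(U,W)$ is a frame with the same $F_1,F_2$ and the same cells other than $K$.*
3. *For such a cell $K$, every component of $H-K$ contained in $X\setminus(R_1\cup R_2)$ is a component of $H$.*

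Part 1 is a version of the structure theorems in [4, 21], and its proof adapts the rank argument of [21]. Parts 2 and 3 permit recursion on subpatterns.

**Counting:** A *configuration* $\kappa$ consists of a state with at most $r$ pins at an internal node, a guess, and a frame for its pivot, such that at most one component of $H$ avoids $S\cup R_1\cup R_2$. Its graph is a fragment. By Proposition 5, deleting a cell $K$ gives another configuration $\kappa-K$.

Let $\mathcal K$ be the set of cells and $k=|\mathcal K|$. For $\mathcal Y\subseteq\mathcal K$ and $h=1,2$, put $g_h(\mathcal Y)=f\big(\sigma_h(F_h\cup\bigcup\mathcal Y)\big)$. The *table* of $\kappa$ consists of the integers
$$L^h_i(\kappa)=\sum_{|\mathcal Y|=i}g_h(\mathcal Y),\qquad J_{i,j,l}(\kappa)=\sum_{|\mathcal Y|=i,\ |\mathcal Z|=j,\ |\mathcal Y\cup\mathcal Z|=l}g_1(\mathcal Y)\,g_2(\mathcal Z),$$
where $\mathcal Y,\mathcal Z$ range over subsets of $\mathcal K$. These integers vanish when $i$, $j$ or $l$ exceeds $k$, and they are at most $4^k$.

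The *record* of a fragment $H$ holds the values of all small states on $H$ and the tables of all configurations on $H$, for every transaction.

The next identities use the double counting of Kelly [15] and Kocay [17]. They are a form of ranked subset convolution on a downward-closed family [2, 3].

**Proposition 6.** *We have $L^h_k(\kappa)=g_h(\mathcal K)$ and*
$$\begin{aligned}
(k-i)\,L^h_i(\kappa)&=\sum_{K\in\mathcal K}L^h_i(\kappa-K)&&(i<k),\\
(k-l)\,J_{i,j,l}(\kappa)&=\sum_{K\in\mathcal K}J_{i,j,l}(\kappa-K)&&(l<k),\\
J_{i,j,k}(\kappa)&=L^1_i(\kappa)\,L^2_j(\kappa)-\sum_{l<k}J_{i,j,l}(\kappa).
\end{aligned}$$
*The number of splits of the frame with $f(\sigma_1(X_1))=f(\sigma_2(X_2))=1$ is $\sum_{i=0}^kJ_{i,k-i,k}(\kappa)$.*

*Proof.* By Proposition 5(2), the functions $g_h$ of $\kappa-K$ are the restrictions of those of $\kappa$ to sets not containing $K$. A set of $i$ cells omits exactly $k-i$ cells, and a pair with a union of size $l$ omits exactly $k-l$. This gives the first two displayed identities. The third sorts the terms of $L^1_iL^2_j$ by $|\mathcal Y\cup\mathcal Z|$. Finally, sets of sizes $i$ and $k-i$ have a union of size $k$ exactly when they partition $\mathcal K$. ∎

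A sum over $2^k$ splits is thus obtained from $k$ stored tables and two values of $f$. This yields our main result.

**Theorem 1.** *There is a constant $C$, depending only on $q$, such that the following holds for every fixed $r\ge1$. On databases of graphs of rank-width at most $r$, RankMiner prints exactly the frequent patterns, each once and in order of size, with delay $O(N^{Cr})$.*

## 4 Applications and lower bounds

**Applications.** A rooted, unordered, labelled tree is *embedded* in another if some injective label-preserving map between them preserves and reflects the ancestor relation [16].

**Corollary 1.** *The following can be listed with polynomial delay:*

1. *the frequent embedded subtrees of a database of unordered trees;*
2. *the frequent connected induced suborders of a database of labelled series-parallel orders;*
3. *the frequent connected induced subgraphs of vertex-labelled undirected graphs of bounded clique-width, and in particular of bounded tree-width.*

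*Proof.* Represent a tree by arcs from each node to all its proper descendants. The connected induced subgraphs then represent exactly the embedded subtrees. Decompose the tree recursively, by merging the subtrees of the children one at a time and then adding their parent. Each $A_t$ is a single node or a union of complete sibling subtrees. All rows of its cut therefore agree, and the width is at most one. The same holds for the defining expression of a series-parallel order. Finally, rank-width is at most clique-width [19], and at most tree-width plus one [18]. ∎

Disconnected patterns can also be listed whenever some nonzero element of $\mathbb F_q$ is not used as an arc label. Adding that element to every $a(u,v)$ preserves embeddings, makes all nonempty induced subgraphs connected, and raises rank-width by at most one.

**Lower bounds.** Let $\mathcal F$ be the set of frequent patterns. A *vertex-minor* of an undirected graph is obtained by repeatedly deleting a vertex or complementing the edges within a neighbourhood.

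**Theorem 2.** *The following hold even for two vertex-labelled undirected transactions and $\tau=2$.*

1. *Under the Exponential Time Hypothesis, no algorithm lists $\mathcal F$ for rank-width at most $r$ in total time $g(r)(N+|\mathcal F|)^{o(r)}$, for any computable $g$.*
2. *Unless FPT = W[1], there is no output-polynomial algorithm for any vertex-minor-closed class of unbounded rank-width.*
3. *If occurrence means being a subgraph that need not be induced, then unless P = NP there is no output-polynomial algorithm, even for rank-width one and two vertex labels.*

Assuming FPT ≠ W[1], Theorems 1 and 2 classify all vertex-minor-closed classes with arbitrary vertex labels. For such a class, polynomial delay, output-polynomial time and bounded rank-width are equivalent.

## 5 Conclusions

Frequent induced patterns can be listed with polynomial delay in every class of bounded rank-width, although matching is NP-complete at rank-width one. The proof rests on a short description of low-rank cuts that survives the deletion of a cell. The exponent of the delay has the optimal order under the Exponential Time Hypothesis.

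The result is a worst-case guarantee, and we report no experiments. The hidden constant is doubly exponential in $r$, and the memory used is $(|\mathcal F|+1)N^{O(r)}$. Whether polynomial delay can be combined with polynomial space remains open.

## A Appendix

### Proofs for Section 3

**Proof of Proposition 1.** Let $P$ be the pattern. Let $B$ be the vertex set of an end block of its neighbour graph, so that $|B|\ge2$ and $B$ contains at most one cut vertex of $P$. Let $B^\circ$ consist of the vertices of $B$ that are not cut vertices. Each $u\in B^\circ$ has all its neighbours in $B$, and $P-u$ is connected.

If $|B|\le2r+2$, take any $u\in B^\circ$, the set $A=B\setminus\{u\}$ and the zero combination.

Otherwise, take a decomposition of $P[B]$ of width at most $r$. Starting at the root, move to the larger child while the current set has more than $2r+2$ vertices. This ends at a set $A'$ with $r+2\le|A'|\le2r+2$. The matrix $P[A'\cap B^\circ,V(P)\setminus A']$ has at least $r+1$ rows. Its columns outside $B$ vanish, so its rank is at most $r$. Hence the row of some $u\in A'\cap B^\circ$ is a combination of the others. Take $A=A'\setminus\{u\}$. ∎

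**Proof of Proposition 2.** Let $Y_0$ be essential. While $P[Y_i]$ is disconnected, choose a shortest path of $P$ among all paths joining two different components of $P[Y_i]$. Its interior vertices $p_1,\dots,p_\ell$ lie outside $Y_i$. Add them to obtain $Y_{i+1}$. The number of components decreases, so after at most $c-1$ steps we reach a connected set.

This set is $V(P)$. Otherwise, adding neighbours one at a time would give a connected $P-v$ with $v\notin Y_0$.

Each chosen path is induced. Moreover, none of $p_2,\dots,p_{\ell-1}$ has a neighbour in $Y_i$. The component of such a neighbour would differ from the component at one of the two ends, giving a shorter path. These vertices therefore have degree two in $P[Y_{i+1}]$. It follows that $Y_i$ is determined by $Y_{i+1}$, $\ell$, $p_1$ and, if $\ell\ge2$, $p_2$.

Working backwards from $V(P)$, each of at most $c-1$ steps offers at most $n^3$ choices. Generate the resulting sets and keep those that satisfy the definition. ∎

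**Proof of Proposition 3.** If there are two loose components, then $f(\sigma)=0$. Otherwise, suppose that $|S|>r$. Since the cut at $t$ has rank at most $r$, some pin $s$ satisfies
$$G[A_t,\pi s]=\sum_{s'\in S\setminus\{s\}}\lambda_{s'}\,G[A_t,\pi s']$$
for suitable coefficients. If $H[X,s]\ne\sum_{s'}\lambda_{s'}H[X,s']$, there is no solution.

If equality holds, the constraints at $s$ follow from those at the other pins, so deleting $s$ from $H$ preserves the solutions. It also preserves the loose components. These are the components of $H[X]$ with no neighbouring pin, and each vertex of $X$ that neighbours $s$ also neighbours another pin. Repeat until $|S|\le r$. ∎

**Proof of Proposition 4.** Let $\varphi_1,\varphi_2$ solve $\sigma_1(X_1),\sigma_2(X_2)$. Their images are disjoint subsets of $T$, and they satisfy the constraints at $S$. For $u\in X_1$ and $v\in X_2$, equation (2), the constraints at $R_1,R_2$ and Hermitian symmetry give
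$$G(\varphi_1u,\varphi_2v)=H[u,R_2]\,H[R_1,R_2]^{-1}H[R_1,v]=M(u,v)=H(u,v).$$
So $\varphi_1\cup\varphi_2$ solves $\sigma$, whether or not $\varphi_h$ agrees with $\rho_h$. As $\sigma$ is small, $f(\sigma)=1$.

Conversely, let $\varphi$ solve $\sigma$ and put $X_h=\varphi^{-1}(A_{t_h})$. The matrix $H[X_1,X_2]$ is a submatrix of the cut at $t_1$, so it has rank at most $r$. Let $H[R_1,R_2]$ be an invertible submatrix of maximum size. Its Schur complement vanishes, which says that the split fits this pivot.

Put $\rho_h=\varphi|_{R_h}$, and let $T_h$ be the union of the classes at $t_h$ that meet $\varphi(X_h)$. Equivalence at $t_h$ implies equivalence at $t$, so $T_h\subseteq T$. Equation (2) holds on $\varphi(X_1)\times\varphi(X_2)$ because the split fits. At an entry $(a,b)$, both of its sides depend only on the class of $a$ at $t_1$ and the class of $b$ at $t_2$. Hence it holds on $T_1\times T_2$, and we have a guess.

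The restriction $\varphi|_{X_h}$ solves $\sigma_h(X_h)$. A loose component of $\sigma_1(X_1)$ has no neighbour in $S\cup R_2$. By (1) and the fit, it has none in $X_2$, so it is a loose component of $\sigma$. There is therefore at most one. The same argument applies to $\sigma_2(X_2)$. ∎

Proposition 5 needs a lemma. Write $v\prec u$ if $u$ reaches $v$ in $\Delta$ but $v$ does not reach $u$. This is a strict partial order. Put
$$Y^\downarrow=\{v:v\prec y\text{ for some }y\in Y\},\qquad Y^\uparrow=\{v:y\prec v\text{ for some }y\in Y\}.$$

**Lemma 1.** *Every $Y\subseteq X$ has a subset $Y'$ of size at most $2r$ with $(Y')^\downarrow=Y^\downarrow$. The same holds for $\uparrow$.*

*Proof.* Let $E=H[X,X]-M$. Since $H=H^*$, the matrix $E-E^*=M^*-M$ has rank at most $2r$.

Take an inclusion-minimal $Y'=\{y_1,\dots,y_d\}\subseteq Y$ with $(Y')^\downarrow=Y^\downarrow$. No $y_i$ reaches another $y_j$, since $y_j$ would then be redundant. By minimality, there is $z_i\prec y_i$ with $z_i\not\prec y_j$ for all $j\ne i$. In fact $y_j$ does not reach $z_i$ at all. If it did, $z_i$ would reach $y_j$, and then so would $y_i$.

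On a path from $y_i$ to $z_i$, let $a_i\to b_i$ be the arc leaving the strong component of $y_i$. For $j\ne i$ there is no arc $a_j\to b_i$, because $y_j$ does not reach $z_i$. Also, $b_i$ reaches no $a_j$. For $j=i$ this follows from the choice of the arc, and for $j\ne i$ from the fact that $y_i$ does not reach $y_j$. In particular, $b_i\ne a_j$ and $E(b_i,a_j)=0$ for all $i,j$.

Thus $(E-E^*)(a_j,b_i)\ne0$ exactly when $i=j$, which gives $d\le2r$. For $\uparrow$, reverse all arcs and replace $E$ by $E^*$. ∎

**Proof of Proposition 5.** (1) In any frame, no arc leaves $F_1$. No arc enters $F_2$ either: if $u\to v$ with $v\in F_2$, then $u\in\mathrm{In}(R_2\cup W)$, and $u\notin F_1$ because $v\notin F_1$. There are no arcs between distinct cells, and $R_h\subseteq F_h$. So every split of the frame fits.

Conversely, let $(X_1,X_2)$ fit. Put $B=X_1^\downarrow\subseteq X_1$, and let $Z$ be the set of $\prec$-minimal elements of $X\setminus B$. Then $X=B\cup Z\cup Z^\uparrow$. By Lemma 1, there are $U_0\subseteq X_1$ and $W\subseteq Z$, each of size at most $2r$, with $U_0^\downarrow=B$ and $W^\uparrow=Z^\uparrow$. Set $U=U_0\cup(W\cap X_1)$.

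No arc leaves $X_1$, so $B\subseteq F_1\subseteq X_1$. In particular, $(U,W)$ is a frame.

Suppose that $v\in X_1$ reaches $y\in R_2\cup W$. Then $y\in W\cap X_1\subseteq U$. Since $y\notin B$, the vertex $y$ reaches $v$, so $v\in F_1$. This shows that $F_2\subseteq X_2$.

Finally, $B\cup Z^\uparrow\subseteq F_1\cup F_2$, so all cells lie in $Z$. By minimality, the ends of an arc within $Z$ reach each other, and hence lie on the same side of the split. Each cell therefore lies on one side.

(2) The sets $R_1,R_2,U,W$ lie in $F_1\cup F_2$ and survive the deletion. By (1), the new digraph is $\Delta-K$. Every path starting in $R_1\cup U$ stays in $F_1$. Every path ending in $R_2\cup W$ stays in $\mathrm{In}(R_2\cup W)\subseteq F_1\cup F_2$. None of these paths meets $K$, so $F_1$, $F_2$ and the other cells are unchanged.

(3) A vertex $u$ of such a component has no neighbour in $R_1\cup R_2$, so its row and column in $M$ vanish. If $u$ had a neighbour $v\in K$, both $u\to v$ and $v\to u$ would be arcs. The first excludes $u\in F_1$ and the second excludes $u\in F_2$. Then $u$ would belong to the cell $K$, a contradiction. ∎

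Two more lemmas prepare the proof of Theorem 1.

**Lemma 2.** *A complete isomorphism invariant of a vertex-coloured graph $H$ with $n$ vertices and rank-width at most $r+1$ can be computed in time $n^{O(r)}$.*

*Proof.* Fix a basis of $\mathbb F$ over $\mathbb F_2$, of size $e$. Replace each vertex $v$ by a star with leaves $v_0,\dots,v_e$. Its centre keeps the colour of $v$, and $v_j$ receives a new colour $j$. For $j\ge1$, join $u_j$ to $v_0$ when the $j$th coordinate of $H(u,v)$ is $1$. Two graphs are isomorphic exactly when these coloured undirected graphs are.

If a cut $(A,A')$ of $H$ has rank at most $r+1$, the rows of $H[A,A']$ lie in an $\mathbb F_2$-space of dimension at most $e(r+1)$. The same holds for $H[A',A]$. Each of their $2e$ coordinate matrices has rank at most $e(r+1)$, so the corresponding cut between stars has rank at most $2e^2(r+1)$. Replace each leaf of a decomposition of $H$ by any binary tree on its star. The additional cuts have rank at most $e+2$. The undirected graph thus has rank-width $O(r)$, and [11] applies. ∎

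**Lemma 3.** *Let $H$ be a fragment with at most $N+1$ vertices and rank-width at most $r+1$. If the records of all its proper induced subgraphs that are fragments have been stored, then its record can be computed and stored in time $N^{O(r)}$.*

*Proof.* A small state or configuration on $H$ is specified by the sets $S,R_1,R_2,U,W$, of total size at most $9r$, together with a transaction, a node, at most $3r$ vertices of the transaction, and at most three saturated sets. For fixed $r$, there are $N^{O(r)}$ possibilities.

To form a key, order each of the five sets, colour the vertices of $H$ by their labels and their positions in these sets, and apply Lemma 2. Append the remaining data, listing the images under $\pi,\rho_1,\rho_2$ in the chosen orders. Objects with equal keys are isomorphic, and have equal values or tables. We store each entry under all orderings in a trie, so that a lookup takes time $N^{O(r)}$ regardless of the number of entries.

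Process each decomposition from the leaves upwards. At a leaf, a solution requires $|X|\le1$, and $f$ is evaluated directly.

At an internal node, first compute the table of each configuration $\kappa$ by Proposition 6. The tables of the configurations $\kappa-K$ are stored, since their graphs are proper induced fragments. By Proposition 3, each $g_h(\mathcal K)$ is zero or is the value of a small state at a child node. The graph of that state is either a proper induced fragment or $H$ itself, and in both cases the value is available. All integers have $O(N)$ bits.

Now let $\sigma$ be a small state on $H$ at this node. Every guess and frame for $\sigma$ form a configuration. By Propositions 4, 5(1) and 6, $f(\sigma)=1$ exactly when one of these configurations has $\sum_iJ_{i,k-i,k}>0$. ∎

**Proof of Theorem 1.** We maintain the invariant that every accepted pattern is frequent, and that the records of all its induced fragments are stored.

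A tested pattern $P$ is a single vertex or an extension of an accepted pattern. It therefore has rank-width at most $r+1$ and at most $N+1$ vertices. Suppose it reaches line 10, and let $Y$ be essential. A proper induced fragment of $P[Y]$ is empty, or has a smaller essential vertex set, or lies in a connected $P-v$, which has been accepted. In each case its record is stored, so Lemma 3 applies.

After the loop, the records of all induced fragments of $P$ are stored, including that of $P$. Line 12 is thus evaluated correctly and the invariant is preserved. Line 8 prevents repetitions.

The queue is first-in first-out and extensions add one vertex, so patterns leave it in order of size. We claim that all frequent patterns of size $s$ are accepted before any pattern of size $s$ leaves the queue. Line 3 ensures this for $s=1$.

Assume the claim for $s$, and let $P'$ be frequent of size $s+1$. It has rank-width at most $r$, and its nonempty connected induced subgraphs are frequent. By Proposition 1, it is an extension of a frequent $P$ of size $s$. When $P$ leaves the queue, every connected $P'-v$ has been accepted. Hence $P'$ is accepted then at the latest, before any pattern of size $s+1$ leaves. This proves the claim, and all frequent patterns are printed.

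Before the first output, between two outputs and after the last, the algorithm makes $N^{O(r)}$ calls to `test`. Each takes time $N^{O(r)}$ by Proposition 2 and Lemmas 2 and 3. Lines 1 and 2 take time $N^{O(r)}$ as well. ∎

### Proofs for Section 4

Each part of Theorem 2 uses a database $(G,P)$ with $P$ connected and $\tau=2$. Then $P$ is frequent exactly when it occurs in $G$.

**Proof of Theorem 2(1).** Under the Exponential Time Hypothesis, $k$-Clique has no algorithm with running time $g(k)n^{o(k)}$ for computable $g$ [5]. Let $\Gamma$ have vertices $0,\dots,n-1$, and let $k\ge2$. Call $(i,j,u,v)$ *bad* if $1\le i<j\le k$ and $u,v$ are equal or nonadjacent. Number the bad quadruples $0,\dots,Q-1$, noting that $Q\ge1$. Build a graph $G_0$ as follows.

* For each $i\in\{1,\dots,k\}$, take *joints* $a_{i,p}$ for $0\le p\le(Q+1)n$, all labelled $a_i$.
* Between $a_{i,p}$ and $a_{i,p+1}$, put vertices $b^0_{i,p}$ and $b^1_{i,p}$, labelled $0$ and $1$, each adjacent to both joints. This forms *chain* $i$.
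* If bad quadruple number $\mu$ is $(i,j,u,v)$, identify $b^1_{i,\mu n+u}$ with $b^1_{j,\mu n+v}$ and call the result $z_\mu$.
* Add vertices $h_0,\dots,h_k$, each with its own label. For $0\le s<n$, join $h_{i-1}$ to $a_{i,s}$ and $h_i$ to $a_{i,Qn+s}$.

Let $P_0$ be the path with label sequence
$$h_0\,w_1\,h_1\cdots w_k\,h_k,\qquad w_i=\big(a_i\,1\,(a_i\,0)^{n-1}\big)^Q\,a_i .$$

A simple path of $G_0$ with these labels enters chain $i$ at a position $s_i<n$ and makes $Qn$ steps between consecutive joints. It cannot turn round, and $Qn>s_i$, so it moves upwards. Its vertices labelled $1$ are $b^1_{i,\mu n+s_i}$ for $0\le\mu<Q$. Conversely, every choice of $s_1,\dots,s_k$ gives a walk with these labels. That walk repeats a vertex exactly when some $(i,j,s_i,s_j)$ is bad. So $P_0$ is a subgraph of $G_0$ exactly when $\Gamma$ has a $k$-clique.

Subdivide each edge of $G_0$ and $P_0$ by a vertex with one new label, obtaining $G$ and $P$. The subdivision of any path of $G_0$ is induced in $G$, and every copy of $P$ arises in this way. Hence $P$ occurs in $G$ exactly when $\Gamma$ has a $k$-clique.

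To bound the width, take a path of bags indexed by $0\le\mu\le Q$. Bag $\mu$ contains all $h_i$, all $a_{i,\mu n}$ and $a_{i,(\mu+1)n}$, and $z_\mu$ if $\mu<Q$. It has at most $3k+2$ vertices. Each component of the rest of $G_0$ lies in one chain, has tree-width at most two, and has all its neighbours in one bag. Thus $G_0$ and $G$ have tree-width at most $3k+4$, and rank-width at most $3k+5$ by [18].

The database has size polynomial in $n$ and $k$. Since $P$ is a path, $|\mathcal F|\le N^2$. The excluded algorithm would therefore solve $k$-Clique in time $g'(k)n^{o(k)}$ for a computable $g'$. ∎

**Proof of Theorem 2(2).** A *circle graph* is the intersection graph of chords of a circle. For each circle graph, the graphs that exclude it as a vertex-minor have bounded rank-width [10]. The class in question therefore contains all circle graphs.

Let $\Gamma$ be $k$-partite with parts $V_1,\dots,V_k$. Deciding whether it has a clique with one vertex in each part is W[1]-hard [8]. Assign disjoint segments of a circle to its vertices, placing those of $V_1$ first, then those of $V_2$, and so on. Draw the following chords.

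* For $u\in V_i$, a chord $c_u$ labelled $i$ joins the ends of the segment of $u$.
* For an edge $uv$ with $u\in V_i$ and $v\in V_j$, a chord $c_{uv}$ labelled $\{i,j\}$ joins interior points of the two segments.

Within a segment, make these interior points distinct and sort them by the index of the part at the other end. Then $c_{uv}$ crosses $c_w$ exactly when $w\in\{u,v\}$. Let $G$ be the resulting circle graph. Let $P$ be the graph obtained in the same way from $K_k$ with singleton parts. It is connected and has at most $k^2$ vertices.

The chords belonging to a $k$-clique of $\Gamma$ have their endpoints in the same cyclic order as those of $P$, so they induce $P$. Conversely, an embedding of $P$ selects chords $c_{u_1},\dots,c_{u_k}$ and, for each $i<j$, an edge chord crossing both $c_{u_i}$ and $c_{u_j}$. The $u_i$ then form a clique.

Since $|\mathcal F|\le2^{k^2}$, an output-polynomial algorithm would decide the clique problem in time $2^{O(k^2)}N^{O(1)}$. ∎

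**Proof of Theorem 2(3).** It is NP-hard to decide whether positive integers $s_1,\dots,s_p$ can be packed into $b$ bins of capacity $B$, even when all numbers are written in unary [9].

Let $G$ consist of $b$ disjoint cliques of size $B$, with vertices labelled $0$, and $p+1$ independent vertices labelled $1$ that are adjacent to every vertex labelled $0$. Let $P$ be the path with labels $1\,0^{s_1}\,1\cdots1\,0^{s_p}\,1$. The cograph $G$ and the path $P$ both have rank-width one.

Each run of zeros must lie within one clique, and any placement that respects the capacities yields a path. So $P$ is a subgraph of $G$ exactly when the packing exists. All frequent connected subgraphs are subpaths of $P$, of which there are at most $N^2$. An output-polynomial algorithm would therefore imply P = NP. ∎
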